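# Exact asymptotics and oracle efficiency of robust conditional maximum likelihood estimators for generalized linear models with a dispersion parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amiguet, Marazzi, Valdora and Yohai (2017) fit a generalized linear model by rejecting the observations whose randomized quantile residuals fall outside two adaptive cutoff values, and then maximizing a conditional likelihood. For clean data and a root-$n$ consistent initial estimator, they proved that the cutoffs are within $O_p(n^{-1/2})$ of 0 and 1, and conjectured that the final estimator is fully efficient. We show that this rate is exact and find the joint limit law of the cutoffs. We prove the conjecture for every consistent initial estimator. We also find the limit law of the difference from the maximum likelihood estimator, which is of order $n^{-3/4}\log n$. Finally, we allow an inconsistent initial estimator and a fixed fraction of outliers in the tails. Two iterations then give an estimator equivalent to maximum likelihood on the clean observations alone. The outliers may overlap the clean data, and the rate in our condition on them cannot be improved. The assumptions are verified for negative binomial and Beta regression.

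## 1 Introduction

Negative binomial (NB) regression for counts and Beta regression for proportions are standard examples of generalized linear models with a dispersion parameter. In both, a few extreme responses can ruin the maximum likelihood (ML) fit. Robust M estimators are available (e.g., Aeberhard et al., 2014; Valdora and Yohai, 2026), but bounding the score with fixed tuning constants costs efficiency.

One way to avoid this cost is to reject outliers by an adaptive rule, which discards a vanishing fraction of a clean sample. Gervini and Yohai (2002) and Marazzi and Yohai (2004) obtained fully efficient estimators of linear regression in this way; see also Čížek (2008). Amiguet, Marazzi, Valdora and Yohai (2017), hereafter AMVY, extended the method to models whose residual distribution depends on the covariates. Their Theorem 1 states that, under the model and with a root-$n$ consistent start, the cutoffs satisfy $\tilde a=O_p(n^{-1/2})$ and $1-\tilde b=O_p(n^{-1/2})$. They conjectured from this that their conditional ML (CML) estimator and its modification (MCML) are fully efficient. A journal version is Marazzi et al. (2019); our comparisons are with the 2017 text, the only one we have consulted.

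The bound on the cutoffs does not by itself give efficiency. About $n^{1/2}$ observations are rejected, and in NB regression those in the upper tail have scores of order $\log n$. Their removal changes the average score by more than its standard deviation. The normalizing factor of the conditional likelihood must cancel this change, although the truncation region is computed from the same data.

The closest earlier result on this cancellation is due to Cuesta-Albertos, Matrán and Mayo-Iscar (2008). In elliptical models, they showed that ML on an estimated region converges at rate $n^{1/2}$ from any consistent start, in contrast with reweighted least squares (He and Portnoy, 1992). They also allowed gross errors outside the region. Their region keeps a fixed proportion of the data, so the estimator is not fully efficient. We follow them in treating the region as a nuisance parameter. In a location model, Klooster and Nielsen (2025) show that, under diverging outliers, redescending M estimators are close to their versions computed on the clean data.

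In this paper we strengthen the theorem of AMVY in four ways.

1. We replace the bound on the cutoffs by their limit law (Theorem 1).
2. We prove the efficiency conjecture with no rate condition on the initial estimator. With two iterations, even consistency can be dropped (Theorem 2).
3. We determine the exact distance between the CML and ML estimators (Theorem 3).
4. We show that two iterations remain fully efficient for the clean part of a sample that contains a fixed fraction of outliers in the tails (Theorem 4).

Section 2 describes the model and Section 3 treats clean data. Section 4 deals with contamination, and Section 5 with NB and Beta regression. A discussion follows in Section 6. The proofs are in five appendices.

## 2 The model

Let $F_{\mu,\alpha}$ be a family of distributions with mean $\mu$ and dispersion $\alpha$, and let $h$ be a known link function. For $\theta=(\beta,\alpha)\in\mathbb R^{p+1}$, write $F_\theta(y|x)=F_{h(x^T\beta),\alpha}(y)$. The density $f_\theta(y|x)$ is positive on a fixed support. This is an open interval with Lebesgue measure $\nu$ in the continuous case, and $\{0,1,\dots\}$ with counting measure $\nu$ in the discrete case.

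The parameter set $\Theta$ is compact and convex, with diameter $r$, and the true value $\theta_0$ is an interior point. All estimators take values in $\Theta$.

An observation is a triple $\xi=(X,Y,U)$, where $U$ is an auxiliary variable, uniform on $(0,1)$ and independent of $(X,Y)$. The law of $X$ does not depend on $\theta$. We write $P_\theta$ for the law of $\xi$, and $P_\theta^x$, $E_\theta^x$ for probability and expectation given $X=x$. The subscript is dropped when $\theta=\theta_0$. For a random sample $\xi_1,\dots,\xi_n$ from $P$, $\mathbb P_n$ is the empirical measure and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$.

The randomized quantile residual (Dunn and Smyth, 1996) at $\tau\in\Theta$ is $Z_\tau=F_\tau(y|x)$ in the continuous case, and $Z_\tau=F_\tau(y|x)-uf_\tau(y|x)$ in the discrete case. Order the pairs $(y,u)$ by increasing $y$, breaking ties by decreasing $u$ in the discrete case. Then

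$$Z_\tau(x,y,u)=P_\tau^x\{(Y,U)\preceq(y,u)\}.\tag{1}$$

This residual lies in $(0,1)$ and is uniform under $P_\tau^x$. In particular, under $P$, the variable $V=Z_{\theta_0}$ is uniform and independent of $X$.

For the cutoff values we need only the following smoothness condition.

*Assumption A:* There is a function $L$ with $EL(X)<\infty$ such that $\int|f_\theta-f_\tau|\,d\nu\le L(x)\|\theta-\tau\|$ for all $\theta,\tau\in\Theta$. There is also a score $s(x,y)$ with $E\|s\|^2<\infty$ such that

$$E\int\left|f_\theta-f_{\theta_0}-(\theta-\theta_0)^Ts\,f_{\theta_0}\right|d\nu=o(\|\theta-\theta_0\|).$$

## 3 Estimation procedure

### 3.1 The initial estimator

The initial estimator $\tilde\theta$ may be any function of the data. Some results use one of the following conditions. The first is Assumption B of AMVY.

*Assumption B:* $n^{1/2}(\tilde\theta-\theta_0)=O_p(1)$.

*Assumption B′:* $n^{1/2}(\tilde\theta-\theta_0)=\mathbb G_n\varphi+o_p(1)$ for some square integrable $\varphi$.

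### 3.2 Adaptive cutoff values

Let $F_n$ be the empirical distribution function of the residuals $z_i=Z_{\tilde\theta}(\xi_i)$, and fix $0<\zeta_1<\zeta_2<1$. With denominators cleared, the cutoffs of AMVY are

$$\begin{aligned}\tilde a&=\inf\{t\in[0,1]:F_n(z)-F_n(t)\le z(1-F_n(t))\text{ for all }z\in[0,\zeta_1]\},\\ \tilde b&=\sup\{t\in[0,1]:F_n(z)\ge zF_n(t)\text{ for all }z\in[\zeta_2,1]\}.\end{aligned}\tag{2}$$

The first set contains $\zeta_1$ and the second contains $\zeta_2$. Hence $\tilde a\le\zeta_1$ and $\tilde b\ge\zeta_2$ for every sample. Put

$$D(z)=E[sI(V\le z)],\qquad G_n(z)=\mathbb G_nI(V\le z)-D(z)^Tn^{1/2}(\tilde\theta-\theta_0).$$

The following theorem is proved in Appendix 7.

**Theorem 1.** *Assume A.*

*(i) For every initial estimator, $\tilde a+1-\tilde b=O_p(n^{-1/2}+\|\tilde\theta-\theta_0\|)$.*

*(ii) Under B,*

$$n^{1/2}\tilde a=\sup_{z\le\zeta_1}\frac{G_n(z)}{1-z}+o_p(1),\qquad n^{1/2}(1-\tilde b)=\sup_{z\ge\zeta_2}\frac{-G_n(z)}{z}+o_p(1).$$

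*Both quantities are bounded away from zero and infinity in probability.*

*(iii) Under B′, let $G$ be the continuous centered Gaussian process with the covariance function of $I(V\le z)-D(z)^T\varphi$. Then*

$$n^{1/2}(\tilde a,1-\tilde b)\to^D(a^*,b^*)=\left(\sup_{z\le\zeta_1}\frac{G(z)}{1-z},\ \sup_{z\ge\zeta_2}\frac{-G(z)}{z}\right).$$

The process $G$ is the regression analogue of the limit found by Durbin (1973). Part (i) uses only the bound $|Z_\tau-V|\le L(X)\|\tau-\theta_0\|$. AMVY use this bound with constant $L$, so (i) contains their theorem. Their hypothesis that the density has bounded parameter derivatives, which fails for Beta densities with $\mu/\alpha\le1$, is not needed.

### 3.3 Final estimator

A *window* is a point $w=(\tau,a,b)$ of $\mathcal W=\Theta\times[0,\zeta_1]\times[\zeta_2,1]$. Put

$$S_w=\{a<Z_\tau<b\},\qquad Q_{\theta,w}(x)=P^x_\theta(S_w),\qquad \ell_\theta=\log f_\theta.$$

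With $w_n=(\tilde\theta,\tilde a,\tilde b)$, the CML estimator $\hat\theta^{(1)}$ is any maximizer over $\Theta$ of

$$\sum_i I(\xi_i\in S_{w_n})\{\ell_\theta(y_i|x_i)-\log Q_{\theta,w_n}(x_i)\}.\tag{3}$$

The MCML estimator replaces the indicator by $\int_0^1I((x_i,y_i,u)\in S_{w_n})\,du$. Repeating the procedure with $\hat\theta^{(j)}$ as initial estimator gives $\hat\theta^{(j+1)}$. The ML estimator $\hat\theta_{\rm ML}$ corresponds to the window $w_0=(\theta_0,0,1)$.

AMVY also retain the residuals equal to a cutoff. Theorems 2 and 3 hold with either convention. Theorem 4 uses the open window, because a residual equal to a cutoff may belong to an outlier.

Let $\Lambda(z)=-\log\{z(1-z)\}$. The next condition says that a score can be large only when the residual is near 0 or 1.

*Assumption C:* The function $\ell_\theta$ is three times continuously differentiable in $\theta$. Put

$$M(x,y)=\max\{1,\ \|\nabla^k\ell_\theta(y|x)\|:\theta\in\Theta,\ k=1,2,3\}.$$

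There is a function $m\ge1$, with all moments of $m(X)$ finite, such that $M(x,y)\le m(x)\Lambda(Z_\tau(x,y,u))$ for all $\tau\in\Theta$ and all $(x,y,u)$. Moreover, $P_\theta\ne P$ for $\theta\ne\theta_0$, and $\mathcal I=Ess^T$ is nonsingular, where $s=\nabla\ell_{\theta_0}$.

Assumption C implies A (Lemma 1 below).

An inconsistent initial estimator must leave a window that determines the parameter. Call $w$ *identifying* if none of the functions $\ell_\theta-\ell_{\theta_0}$ ($\theta\ne\theta_0$) and $c^Ts$ ($c\ne0$) coincides almost surely on $S_w$ with a function of $x$ alone.

*Assumption D:* There is a compact set $K\subset\Theta$ such that $\operatorname{dist}(\tilde\theta,K)\to_p0$, and $(\tau,\zeta_1,\zeta_2)$ is identifying for all $\tau\in K$.

The next theorem, proved in Appendix 8, contains the conjecture of AMVY.

**Theorem 2.** *Assume C. The following statements hold for both the CML and the MCML estimators.*

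*(i) If $\tilde\theta\to_p\theta_0$, then $\hat\theta^{(1)}-\hat\theta_{\rm ML}=o_p(n^{-1/2})$ and*

$$n^{1/2}(\hat\theta^{(1)}-\theta_0)\to^DN_{p+1}(0,\mathcal I^{-1}).$$

*(ii) Under D, $\hat\theta^{(1)}-\theta_0=O_p(n^{-1/2})$, and the conclusions of (i) hold for $\hat\theta^{(j)}$ for each $j\ge2$.*

The size of the remainder depends on the score in the tails.

*Assumption E:* For each $x$, the ratio $s/\Lambda(V)$ has a limit $\kappa_-(x)$ as $V\to0$ and a limit $\kappa_+(x)$ as $V\to1$.

Put $\Sigma_\pm=E[\kappa_\pm(X)\kappa_\pm(X)^T]$. The following result is proved in Appendix 9.

**Theorem 3.** *Under B and C, the CML estimator satisfies $\hat\theta^{(1)}-\hat\theta_{\rm ML}=O_p(n^{-3/4}\log n)$. Under B′, C and E,*

$$\frac{n^{3/4}}{\log n}\,(\hat\theta^{(1)}-\hat\theta_{\rm ML})\to^D\frac12\,\mathcal I^{-1}(a^*\Sigma_-+b^*\Sigma_+)^{1/2}\mathcal N,$$

*where $\mathcal N$ is a standard normal vector independent of the pair $(a^*,b^*)$ of Theorem 1.*

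Since $a^*,b^*>0$ almost surely, the rate is exact unless $\Sigma_-=\Sigma_+=0$. The limit comes from Brownian motions evaluated at independent random times, as in Kiefer's (1967) analysis of sample quantiles.

**Remark 1.** In (3) the truncation points stay at the initial fit, so the likelihood is conditional on the selection actually made. The notation of AMVY could also be read as letting these points move with $\theta$. Their normalizing factor would then be the constant $\tilde b-\tilde a$, and the conjecture would be false.

To see this, take $N(\mu,\alpha)$ data without covariates and the closed window. By Theorem 1(ii), with probability tending to one, $0<\tilde a<\tilde b<1$, and both cutoffs are then residuals of retained observations. The likelihood is positive only if

$$\mu+\alpha^{1/2}\Phi^{-1}(\tilde a)\le\tilde\mu+\tilde\alpha^{1/2}\Phi^{-1}(\tilde a)$$

and the reverse inequality holds at $\tilde b$. Subtracting gives $\alpha\ge\tilde\alpha$. If $\tilde\alpha$ is asymptotically normal with a larger variance than the ML estimator, an estimator bounded below by $\tilde\alpha$ cannot have the ML limit law.

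## 4 Efficiency with contaminated data

Suppose that points $\xi_{n+1},\dots,\xi_N$ are added to the clean sample. They may depend on it in any way. The procedure is applied to all $N$ points, with no knowledge of $n$. We keep the notation $\hat\theta_{\rm ML}$ for the oracle estimator computed from the $n$ clean points. Let $T_\tau=\min(Z_\tau,1-Z_\tau)$ be the tail probability of a point under $\tau$.

*Assumption F:* $N=O(n)$, and there are a constant $\bar m$ and numbers $\eta_n=o(n^{-1/2}/\log n)$ such that, with probability tending to one:

(a) each added point satisfies $m(x)\le\bar m$ or $\sup_{\tau\in\Theta}T_\tau<1/N$;

(b) at most $n\eta_n$ added points have $T_{\theta_0}\ge\eta_n$.

Thus a fixed fraction of the data may be outliers with tail probability below $\eta_n$, and $n\eta_n$ further points may have arbitrary responses. No gap between outliers and clean data is required: on average, $2n\eta_n$ clean points also have tail probability below $\eta_n$. The following theorem is proved in Appendix 10.

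**Theorem 4.** *Assume C and consider the CML estimator.*

*(i) Assume F, and suppose that $\tilde\theta$ is consistent or satisfies D. Then, for each $j\ge2$,*

$$\hat\theta^{(j)}-\hat\theta_{\rm ML}=o_p(n^{-1/2}),\qquad n^{1/2}(\hat\theta^{(j)}-\theta_0)\to^DN_{p+1}(0,\mathcal I^{-1}).$$

*(ii) Assume B and E. Add $\lfloor n^{1/2}/\log n\rfloor$ points with a fixed covariate value $x_0$ and with $\log(1-V)/\log n\to-1/4$ uniformly. Then, for each $j\ge1$,*

$$n^{1/2}(\hat\theta^{(j)}-\hat\theta_{\rm ML})\to_p\tfrac14\,\mathcal I^{-1}\kappa_+(x_0).$$

The points in (ii) satisfy (a) and (b) with $\eta_n=n^{-1/2}/\log n$. Hence, when $\kappa_+\not\equiv0$, the $o$ in Assumption F cannot be replaced by $O$.

## 5 Application to NB and Beta regression

We consider the NB family with variance $\mu+\alpha\mu^2$ and $h(t)=e^t$, and the Beta family with shape parameters $\mu/\alpha$, $(1-\mu)/\alpha$ and $h(t)=e^t/(1+e^t)$. The following proposition, proved in Appendix 11, covers bounded covariates as well as the Gaussian ones simulated by AMVY.

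**Proposition 1.** *Let $\Theta\subset\mathbb R^p\times(0,\infty)$. Suppose that $EXX^T$ is nonsingular and $Ee^{t\|X\|}<\infty$ for all $t$. Then both models satisfy C and E, with $m(x)=c\,e^{c\|x\|}$ for some constant $c$. With gradients taken at $\theta_0$:*

*(i) In Beta regression, $\kappa_-=-\nabla\log(\mu/\alpha)$ and $\kappa_+=-\nabla\log((1-\mu)/\alpha)$. Every window is identifying.*

*(ii) In NB regression, $\kappa_-=0$ and $\kappa_+=-\nabla\log\rho$, where $\rho=\log(1+1/(\alpha\mu))$. The window $(\tau,\zeta_1,\zeta_2)$ is identifying if the matrix*

$$E\left[XX^TI\{F_\tau^{-1}(\zeta_2|X)\ge F_\tau^{-1}(\zeta_1|X)+3\}\right]$$

*is nonsingular.*

In both models $\kappa_+\ne0$, so the rates in Theorems 3 and 4 are exact. In Beta regression D holds with $K=\Theta$, and two iterations are efficient from any starting value.

For an NB sample without covariates, the largest clean count is about $\rho^{-1}\log n$. Theorem 4 allows a fixed fraction of outliers placed anywhere above $(1/2+\varepsilon)\rho^{-1}\log n$.

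## 6 Discussion

AMVY reported that a second iteration improves efficiency in simulations and that further ones do not. Theorems 2 and 4 give an asymptotic counterpart. The first iteration removes the bias of the initial fit, because the conditional score is centered for every window. The second enlarges the window to nearly the whole sample space.

The results have limits. The dimension is fixed, and the estimators are global maximizers over a compact set. Theorems 3 and 4 are proved for CML only. Assumption F excludes a fixed fraction of outliers whose tail probabilities stay bounded away from zero, such as excess zeros, and we make no claim about the bias they cause.

# Appendices

Throughout, $C$ denotes a constant that may change between occurrences, and $\|\cdot\|_2$ is the $L_2(P)$ norm. Probabilities are outer probabilities where needed, and vector functions are treated coordinatewise.

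For a class of functions, $N_{[\,]}(\varepsilon)$ is the least number of brackets of $L_2(P)$ size $\varepsilon$ that cover it, and $\mathcal J(\delta)=\int_0^\delta(1+\log N_{[\,]}(\varepsilon))^{1/2}d\varepsilon$. We use three standard results.

**(R1)** (Newey and McFadden, 1994, Lemma 2.4.) Let $t$ range over a compact Euclidean set. Suppose that $\{g_t\}$ has an integrable envelope and that, at each $t$, the map $t'\mapsto g_{t'}(\xi)$ is almost surely continuous. Then $Eg_t$ is continuous and $\sup_t|\mathbb P_ng_t-Eg_t|\to_p0$.

**(R2)** (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35.) A class with $\mathcal J(1)<\infty$ is Donsker. If $\bar g$ is an envelope, then $E\sup_g|\mathbb G_ng|\le C\mathcal J(\|\bar g\|_2)$.

**(R3)** (van der Vaart, 1998, Theorem 19.28.) Let the classes $\{g_{n,t}\}$ be indexed by a compact interval, with entropy integrals $\mathcal J_n$ and envelopes $\bar g_n$. Suppose that:

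- $E\bar g_n^2=O(1)$, and $E[\bar g_n^2I(\bar g_n>\varepsilon n^{1/2})]\to0$ for all $\varepsilon>0$;
- $\mathcal J_n(\delta_n)\to0$ and $\sup_{|t-t'|\le\delta_n}\|g_{n,t}-g_{n,t'}\|_2\to0$ whenever $\delta_n\downarrow0$;
- the covariance functions converge pointwise.

Then $\mathbb G_ng_{n,t}$ converges weakly, in the supremum norm, to a continuous centered Gaussian process.

## 7 Proof of Theorem 1

Put

$$\lambda_-=\sup_{z\le\zeta_1}\frac{F_n(z)-z}{1-z},\qquad\lambda_+=\sup_{z\ge\zeta_2}\frac{z-F_n(z)}{z},\qquad\Delta_n=\sup_{0\le z\le1}|F_n(z)-z|.$$

Both $\lambda_\pm$ lie in $[0,1]$. The conditions in (2) are equivalent to $F_n(t)\ge\lambda_-$ and $F_n(t)\le1-\lambda_+$, respectively. Hence, for every sample,

$$F_n(\tilde a-)\le\lambda_-\le F_n(\tilde a),\qquad F_n(\tilde b-)\le1-\lambda_+\le F_n(\tilde b),\qquad\tilde a+1-\tilde b\le C\Delta_n.\tag{4}$$

**Part (i).** By (1) and A,

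$$|Z_\tau-Z_{\tau'}|\le L(x)\|\tau-\tau'\|.\tag{5}$$

With $\delta=\|\tau-\theta_0\|$, this gives

$$\{V+\delta L\le z\}\subset\{Z_\tau\le z\}\subset\{V-\delta L\le z\}.$$

The first and last events have probabilities within $\delta EL$ of $z$. They are half-planes in $(V,L)$, so they belong to a Vapnik–Chervonenkis class, on which $\mathbb P_n-P=O_p(n^{-1/2})$ uniformly. Therefore, for any random $\tilde\theta$,

$$\Delta_n\le\|\tilde\theta-\theta_0\|EL+O_p(n^{-1/2}).\tag{6}$$

Together with (4), this proves (i).

**Part (ii).** We first show that

$$\sup_z|n^{1/2}(F_n(z)-z)-G_n(z)|\to_p0.\tag{7}$$

Fix a vector $v$ and a real number $c$. Put $\tau=\theta_0+n^{-1/2}v$ and $Z'=Z_\tau+cn^{-1/2}L$. By (5), the functions $g_{n,z}=I(Z'\le z)-I(V\le z)$ satisfy $\sup_z\|g_{n,z}\|_2\to0$. They are differences of two monotone families of indicators, so $N_{[\,]}(\varepsilon)\le C\varepsilon^{-4}$ for all $n$. Thus (R3) gives $\sup_z|\mathbb G_ng_{n,z}|\to_p0$.

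Next, $|P_\tau(Z'\le z)-z|\le|c|n^{-1/2}EL$. By A, uniformly in $z$,

$$n^{1/2}\{P_\tau(Z'\le z)-P(Z'\le z)\}=v^TE[sI(Z'\le z)]+o(1)=v^TD(z)+o(1).$$

It follows that

$$\sup_z\left|n^{1/2}(\mathbb P_nI(Z'\le z)-z)-\mathbb G_nI(V\le z)+v^TD(z)\right|\le|c|EL+o_p(1).$$

If $n^{1/2}(\tilde\theta-\theta_0)$ is within $\varepsilon$ of $v$, then by (5) $Z_{\tilde\theta}$ lies between the variables $Z'$ obtained with $c=-\varepsilon$ and $c=\varepsilon$. Let $v$ range over a finite $\varepsilon$-net of a large ball. On the event that $n^{1/2}(\tilde\theta-\theta_0)$ is in this ball, the supremum in (7) is at most $\varepsilon(EL+E\|s\|)+o_p(1)$. By B, this proves (7).

Assumption A implies $Es=0$. Hence $\|D(z)\|\le C\min(z,1-z)^{1/2}$ by the Cauchy–Schwarz inequality. Combine this with (7) and the asymptotic equicontinuity of the uniform empirical process. We obtain $F_n(z)-z=o_p(n^{-1/2})$ uniformly on $\min(z,1-z)\le n^{-1/4}$. By (i) and (4),

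$$\tilde a=\lambda_-+o_p(n^{-1/2}),\qquad1-\tilde b=\lambda_++o_p(n^{-1/2}).$$

Substituting (7) into $\lambda_\pm$ gives the two expansions.

For the lower bound, fix $c>0$. On the event $n^{1/2}\|\tilde\theta-\theta_0\|\le c$,

$$\sup_{z\le\zeta_1}\frac{G_n(z)}{1-z}\ge\sup_{z\le\zeta_1}\{\mathbb G_nI(V\le z)-Cc\,z^{1/2}\}.$$

The right side converges in law to the same functional of a Brownian bridge. This is almost surely positive, by the law of the iterated logarithm at zero. The upper cutoff is treated symmetrically.

**Part (iii).** The class $\{I(V\le z)\}$, enlarged by the coordinates of $\varphi$, is Donsker, and $D$ is continuous. Thus $G_n$ converges weakly to $G$. The result follows from (ii) and the continuous mapping theorem. ∎

## 8 Proof of Theorem 2

Assumption C is in force in Appendices 8–10.

**Lemma 1.** *Assumption A holds with $L=2m$. Moreover, fix $x$ and an event $A$ with $\pi_\theta=P_\theta^x(A)>0$. For $k=1,2,3$, the three quantities*

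$$E_\theta^x[M^k\mid A],\qquad\|\nabla^k\pi_\theta\|/\pi_\theta,\qquad\|\nabla^k\log\pi_\theta\|$$

*are at most $Cm^k\log^k(e/\pi_\theta)$, and*

$$\log(e/\pi_\theta)\le e^{Cm\|\theta-\tau\|}\log(e/\pi_\tau).\tag{8}$$

*The constants do not depend on $x$, $A$, $\theta$ or $\tau$.*

*Proof.* We have $P^x_\theta(\Lambda(Z_\theta)>t)\le4e^{-t}$. So, given $A$, the variable $\Lambda(Z_\theta)$ is stochastically smaller than $\log(4/\pi_\theta)$ plus a standard exponential variable. This gives the first bound.

For $\theta\in\Theta$ with $\|\theta-\tau\|\le\delta$, we have

$$\|\nabla^kf_\theta\|\le CM^kf_\theta\le CM^ke^{\delta M}f_\tau.\tag{9}$$

The last function is $\nu$-integrable if $\delta m<1$. We may therefore differentiate $\pi_\theta$ under the integral, which gives the other two bounds. For $k=1$ they imply $\|\nabla\log\log(e/\pi_\theta)\|\le Cm$, and (8) follows.

Finally, $\int\|\nabla f_\theta\|d\nu\le m\int_0^1\Lambda=2m$ and $\int\|\nabla^2f_\theta\|d\nu\le Cm^2$. Taylor's formula then gives A. ∎

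Since $P_\tau^x(S_w)=b-a\ge\zeta_2-\zeta_1$, Jensen's inequality and Lemma 1 give, for all $\theta$ and $w$,

$$Q_{\theta,w}\ge(b-a)\exp\{-rE^x_\tau[M\mid S_w]\}\ge e^{-Cm},\qquad\|\nabla^k\log Q_{\theta,w}\|\le Cm^{2k}.\tag{10}$$

Define

$$g_{\theta,w}=I_{S_w}\left\{\ell_\theta-\ell_{\theta_0}-\log\frac{Q_{\theta,w}}{Q_{\theta_0,w}}\right\},\qquad c_w(x)=E^x[s\mid S_w],$$

$$\psi_w=\nabla g_{\theta_0,w}=I_{S_w}(s-c_w),\qquad J(w)=E\psi_w\psi_w^T.$$

By (10), $\|c_w\|\le Cm^2$. The function $H=C(M+m^6)$ bounds $\|s-c_w\|$, $|g_{\theta,w}|$ and the first three $\theta$-derivatives of $g_{\theta,w}$. All moments of $H$ are finite.

Conditioning on $X$ and $S_w$ gives

$$E\psi_w=0,\qquad E\nabla^2g_{\theta_0,w}=-J(w).$$

Also, $-E^xg_{\theta,w}$ equals $Q_{\theta_0,w}(x)$ times the Kullback–Leibler divergence between $P^x(\cdot\mid S_w)$ and $P_\theta^x(\cdot\mid S_w)$. Thus, for an identifying window, $Eg_{\theta,w}<0$ when $\theta\ne\theta_0$, and $J(w)$ is nonsingular. By C, the window $w_0$ is identifying, with $\psi_{w_0}=s$ and $J(w_0)=\mathcal I$.

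**Lemma 2.** *The conclusion of (R1) holds for $g_{\theta,w}$ and $\nabla^2g_{\theta,w}$ on $\Theta\times\mathcal W$. The class $\{\psi_w:w\in\mathcal W\}$ is Donsker, and $w\mapsto\psi_w$ is continuous in $L_2(P)$. The same is true for closed windows and for the MCML weights.*

*Proof.* For fixed $w$ and $x$, the event $Z_\tau\in\{a,b\}$ is null under $P_\tau^x$, and hence under every $P^x_\theta$. So $I_{S_w}$ is almost surely continuous at $w$. By (9) and dominated convergence, $Q_{\theta,w}(x)$ and its derivatives are continuous in $(\theta,w)$. Therefore (R1) applies.

Now fix $w$ and $\delta\le1/2$, and let $\|w'-w\|\le\delta$. By (5), $I_{S_{w'}}=I_{S_w}$ outside the set

$$A=\{|Z_\tau-a|\le3m\delta\}\cup\{|Z_\tau-b|\le3m\delta\}.$$

We have $P_\tau(A)\le12\delta Em$. We need a bound under $P$, although $\tau$ may be far from $\theta_0$. Since $f_{\theta_0}\le e^{rM}f_\tau$, the choice $t=\log(1/\delta)/(2r)$ gives

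$$P(A)\le P(M>t)+e^{rt}P_\tau(A)\le Ct^{-4}+C\delta^{1/2}\le C\log^{-4}(1/\delta).$$

The identity

$$Q_{\theta_0,w}(c_w-c_{w'})=E^x[(I_{S_w}-I_{S_{w'}})(s-c_{w'})]$$

shows that $\|c_w-c_{w'}\|\le d(x)$, where $d=\min\{Cm^2,\ E^x[HI_A]/Q_{\theta_0,w}\}$. Hence

$$\sup_{\|w'-w\|\le\delta}\|\psi_{w'}-\psi_w\|\le HI_A+d\,I_{S_w}.\tag{11}$$

Moreover,

$$E[d^2I_{S_w}]\le CE[m^2HI_A]\le CE[H^2I_A]\le CP(A)^{1/2}.$$

So the right side of (11) has $L_2$ norm at most $C/\log(1/\delta)$, uniformly in $w$. This proves continuity. Covering $\mathcal W$ by $C\delta^{-(p+3)}$ balls of radius $\delta$ gives $\log N_{[\,]}(\varepsilon)\le C/\varepsilon$, so (R2) applies.

The argument is unchanged for closed windows. The MCML functions are the integrals of the CML functions over $u$. This operation preserves expectations, envelopes and almost sure continuity, and does not increase the size of a bracket. ∎

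The next lemma includes a perturbation $R_n$, which will represent the outliers in Appendix 10.

**Lemma 3.** *Let $\mathcal K$ be a compact set of identifying windows, and let $w_n$ be random windows with $\operatorname{dist}(w_n,\mathcal K)\to_p0$. Let $R_n$ be a random continuously differentiable function with $e_n=\sup_\Theta\|\nabla R_n\|\to_p0$. If $\hat\theta$ maximizes $\mathbb P_ng_{\theta,w_n}+R_n(\theta)$, then*

$$\hat\theta-\theta_0=O_p(n^{-1/2}+e_n).$$

*If $w_n\to_pw_0$, then*

$$\hat\theta-\theta_0=\mathcal I^{-1}\mathbb P_ns+(\mathcal I^{-1}+o_p(1))\nabla R_n(\hat\theta)+o_p(n^{-1/2}).\tag{12}$$

*Proof.* Comparing $\hat\theta$ with $\theta_0$ and using Lemma 2, we see that the function $Eg_{\theta,w}$, evaluated at $(\hat\theta,w_n)$, is at least $-o_p(1)$. Fix $\varepsilon>0$. By continuity and compactness, this function is below a negative constant when $\|\theta-\theta_0\|\ge\varepsilon$ and $w$ is near $\mathcal K$. Hence $\hat\theta\to_p\theta_0$.

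With probability tending to one, $\hat\theta$ is therefore an interior point. Expanding the first-order condition and using Lemma 2 gives

$$0=\mathbb P_n\psi_{w_n}-(J(w_n)+o_p(1))(\hat\theta-\theta_0)+\nabla R_n(\hat\theta).$$

Here $J(w_n)^{-1}=O_p(1)$. Since $E\psi_w=0$ for all $w$, we have $\mathbb P_n\psi_{w_n}=n^{-1/2}\mathbb G_n\psi_{w_n}=O_p(n^{-1/2})$. This proves the first claim. If $w_n\to_pw_0$, asymptotic equicontinuity gives $\mathbb G_n(\psi_{w_n}-s)\to_p0$, and (12) follows. ∎

To prove Theorem 2, take $R_n=0$. In case (i), Theorem 1(i) gives $w_n\to_pw_0$. So (12) holds for both $\hat\theta^{(1)}$ and $\hat\theta_{\rm ML}$, and the central limit theorem completes the proof.

In case (ii), take $\mathcal K=K\times[0,\zeta_1]\times[\zeta_2,1]$. These windows are identifying, because enlarging $S_w$ preserves this property. Lemma 3 gives the rate of $\hat\theta^{(1)}$, and (i) applies to every later iteration. ∎

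## 9 Proof of Theorem 3

Write $O^*(d_n)$ for a quantity that is $O_p(n^\varepsilon d_n)$ for every $\varepsilon>0$. Since all moments are finite, $\max_iH(\xi_i)$ and $\max_im(x_i)$ are $O^*(1)$. Put $S=S_{w_n}$ and $Q=Q_{\theta_0,w_n}$. In conditional expectations, $w_n$ is held fixed.

**Step 1: linearization.** By (4) and (6), $\mathbb P_nI_{S^c}=O_p(n^{-1/2})$. By Lemma 1, uniformly in $i$,

$$1-Q(x_i)\le\tilde a+1-\tilde b+2m(x_i)\|\tilde\theta-\theta_0\|=O^*(n^{-1/2}).$$

Apply Lemma 1 to $S^c$. It shows that $E^{x_i}[sI_{S^c}]$, and the first two derivatives of $\log Q_{\theta,w_n}(x_i)$ at $\theta_0$, are $O^*(n^{-1/2})$ uniformly in $i$. Consequently,

$$\mathbb P_n\nabla^2g_{\theta_0,w_n}=\mathbb P_n\nabla^2\ell_{\theta_0}+O^*(n^{-1/2})=-\mathcal I+O^*(n^{-1/2}).$$

The third derivatives are bounded by $H$, and both estimators are root-$n$ consistent. Expanding their first-order conditions and subtracting gives

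$$\hat\theta^{(1)}-\hat\theta_{\rm ML}=\mathcal I^{-1}\mathbb P_n(\psi_{w_n}-s)+O^*(n^{-1}).$$

Since $E^xs=0$, we have $\psi_{w_n}-s=-sI_{S^c}+E^x[sI_{S^c}]\,I_S/Q$. Also, $\mathbb P_n|I_S/Q-1|=O^*(n^{-1/2})$. Hence

$$\hat\theta^{(1)}-\hat\theta_{\rm ML}=-\mathcal I^{-1}\mathbb P_n\left(sI_{S^c}-E^X[sI_{S^c}]\right)+O^*(n^{-1}).\tag{13}$$

**Step 2: replacing the estimated residuals by $V$.** Let $a_x=P^x(Z_{\tilde\theta}\le\tilde a)$. By (1), for each $x$,

$$\{V<a_x\}\subset\{Z_{\tilde\theta}<\tilde a\}\subset\{Z_{\tilde\theta}\le\tilde a\}\subset\{V\le a_x\}.$$

Theorem 1(ii) gives $\log(e/\tilde a)=O_p(\log n)$. Using (8) in both directions, we get, uniformly in $i$,

$$|\log(a_{x_i}/\tilde a)|\le\left(e^{Cm(x_i)\|\tilde\theta-\theta_0\|}-1\right)\log(e/\tilde a)=O^*(n^{-1/2}).$$

Thus $\max_i|a_{x_i}-\tilde a|=O^*(n^{-1})$. At the sample covariates, the events $\{Z_{\tilde\theta}\le\tilde a\}$ and $\{V\le\tilde a\}$ therefore differ only when $V$ lies in a single interval of length $O^*(n^{-1})$.

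For fixed $\varepsilon\in(0,1)$, divide $[0,1]$ into cells of length at most $n^{\varepsilon-1}$, all but the last of exactly that length. By Bernstein's inequality and a union bound, with probability tending to one no cell contains more than $2n^\varepsilon$ of the $V_i$. So the interval above contains $O^*(1)$ of them.

Replacing one event by the other thus changes the first term in (13) by $O^*(n^{-1})$. By Lemma 1, it changes the conditional expectations by $O^*(n^{-1})$ as well. The upper tail is treated in the same way.

Put $V^-=V$, $V^+=1-V$, and $\phi_t^\pm[g]=gI(V^\pm\le t)-E^X[gI(V^\pm\le t)]$. We have shown that

$$\hat\theta^{(1)}-\hat\theta_{\rm ML}=-\mathcal I^{-1}\mathbb P_n\left(\phi^-_{\tilde a}[s]+\phi^+_{1-\tilde b}[s]\right)+O^*(n^{-1}).\tag{14}$$

**Step 3: the rate.** For every square integrable $g$,

$$E\sup_t|\mathbb G_n\phi^\pm_t[g]|\le C\|g\|_2.\tag{15}$$

By linearity it suffices to check this for $g\ge0$. Divide $[0,1]$ into at most $1+\varepsilon^{-2}$ intervals, each of mass at most $\varepsilon^2\|g\|_2^2$ under the atomless measure $E[g^2I(V^\pm\in\cdot)]$. The endpoints give brackets of size $\varepsilon\|g\|_2$ for the functions $gI(V^\pm\le t)$. Their conditional expectations give brackets, no larger, for $E^X[gI(V^\pm\le t)]$. Now (R2) gives (15).

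Fix $c_0>0$ and put $g_n^\pm=n^{1/4}s\,I(V^\pm\le c_0n^{-1/2})/\log n$. For $t\le c_0n^{-1/2}$,

$$\frac{n^{3/4}}{\log n}\,\mathbb P_n\phi_t^\pm[s]=\mathbb G_n\phi_t^\pm[g_n^\pm].$$

For large $n$, we have $\Lambda(cn^{-1/2})/\log n\le C(1+|\log c|)$ on $0<c\le c_0$. Hence

$$\|g_n^\pm\|_2^2\le Em^2\int_0^{c_0}\left(\frac{\Lambda(cn^{-1/2})}{\log n}\right)^2dc=O(1).$$

Since $c_0$ is arbitrary, (14), (15) and Theorem 1 prove the first assertion.

**Step 4: the limit law.** Given $x$, the score is a function of $V$. Under E, at $V^\pm=cn^{-1/2}$ we have $s/\log n\to\kappa_\pm(x)/2$. The bound in Step 3 and dominated convergence give

$$\left\|g_n^\pm-\tfrac12n^{1/4}\kappa_\pm(X)I(V^\pm\le c_0n^{-1/2})\right\|_2\to0.$$

By (15), uniformly in $c\le c_0$, we get $\mathbb G_n\phi^\pm_{cn^{-1/2}}[g_n^\pm]=\frac12W_n^\pm(c)+o_p(1)$, where

$$W_n^\pm(c)=\mathbb G_n\chi^\pm_{n,c},\qquad\chi^\pm_{n,c}=n^{1/4}\kappa_\pm(X)\{I(V^\pm\le cn^{-1/2})-cn^{-1/2}\}.$$

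We have $\|\kappa_\pm\|\le m$ and $\|\chi^\pm_{n,c}-\chi^\pm_{n,c'}\|_2^2\le C|c-c'|$. Monotonicity in $c$ of the two terms in braces gives $N_{[\,]}(\varepsilon)\le C\varepsilon^{-2}$. The envelopes have bounded second moments and fourth moments $O(n^{1/2})$, so they satisfy the Lindeberg condition. The covariances converge to $\min(c,c')\Sigma_\pm$. By (R3), $W_n^\pm$ converges weakly to a Brownian motion $W^\pm$ with covariance matrix $\Sigma_\pm$.

The covariance between $\chi^-_{n,c}$ and $\chi^+_{n,c'}$ is $O(n^{-1/2})$. For any fixed square integrable $g$,

$$\|E[g\chi_{n,c}^\pm]\|\le C\|gI(V^\pm\le c_0n^{-1/2})\|_2+O(n^{-1/4})\to0.$$

Apply this to $I(V\le z)$ and to the coordinates of $\varphi$. The Lindeberg–Feller theorem and tightness then show that $(G_n,W_n^-,W_n^+)$ converges jointly to three independent continuous processes.

By Theorem 1(ii), (14) and the continuous mapping theorem, with $c_0$ arbitrarily large, the normalized difference converges in law to

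$$-\tfrac12\,\mathcal I^{-1}\{W^-(a^*)+W^+(b^*)\}.$$

Conditioning on $(a^*,b^*)$ gives the stated form. ∎

## 10 Proof of Theorem 4

Here $\mathbb P_n$ refers to the clean points, while (2) is applied to the empirical distribution function $F_N$ of all $N$ residuals. Consider one iteration, started at a random $\tau\in\Theta$, with window $w_n=(\tau,\tilde a,\tilde b)$. The estimator maximizes the criterion of Lemma 3 with

$$R_n(\theta)=n^{-1}\sum_{i>n}g_{\theta,w_n}(\xi_i).$$

**Part (i).** Increasing $\eta_n$ if necessary, assume that $\eta_n\ge1/n$. We work on the event in Assumption F, with $n$ large.

*Few extreme points are retained.* Let $\eta\le\min(\zeta_1,1-\zeta_2)$. Letting $t\downarrow\tilde a$ and $t\uparrow\tilde b$ in (2) gives

$$F_N(\eta)-F_N(\tilde a)\le\eta,\qquad F_N(\tilde b-)-F_N(1-\eta)\le\eta.\tag{16}$$

So, in each tail, at most $N\eta$ retained points have $T_\tau<\eta$. Taking $\eta<1/N$ shows that every retained point has $T_\tau\ge1/N$.

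By F(a), a retained added point therefore has $m\le\bar m$. By C, it has $M\le\bar m\log(2N)$. By (10), its contribution to $\sup_\Theta\|\nabla R_n\|$ is at most $Cn^{-1}\log n$.

*Most added points are extreme under $\tau$.* Put $\gamma=\exp(-C\bar m\|\tau-\theta_0\|)$, with the constant of (8). Then $\gamma\ge\gamma_0=e^{-C\bar mr}>0$. By (1), inequality (8) applies to both $Z_\theta$ and $1-Z_\theta$. Hence

$$m\le\bar m\ \text{ and }\ T_{\theta_0}<\eta_n\quad\Longrightarrow\quad T_\tau<e\,\eta_n^\gamma.$$

Added points with $m>\bar m$ satisfy the last inequality by F(a). So it holds for all but at most $n\eta_n$ added points. By (16), at most $n\eta_n+2Ne\,\eta_n^\gamma$ added points are retained. Therefore

$$e_n=\sup_\Theta\|\nabla R_n\|\le C\eta_n^\gamma\log n.\tag{17}$$

*If $\tau\to_p\theta_0$, then $w_n\to_pw_0$.* Fix $t\in(0,\zeta_1)$. By (6), the clean residuals are asymptotically uniform. By the previous paragraph, only $o(n)$ added residuals lie in $[t,\zeta_1]$. Hence, uniformly in $z\in[t,\zeta_1]$,

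$$\begin{aligned}N\{z(1-F_N(t))-F_N(z)+F_N(t)\}&\ge n\{z(1-t)-(z-t)\}+o_p(n)\\&\ge nt(1-\zeta_1)+o_p(n).\end{aligned}$$

For $z<t$ the inequality in (2) holds automatically. Thus $P(\tilde a\le t)\to1$, and so $\tilde a\to_p0$. Symmetrically, $\tilde b\to_p1$.

*The two iterations.* Lemma 3 applies to the first iteration. Under D we use $\mathcal K=K\times[0,\zeta_1]\times[\zeta_2,1]$, and for a consistent start we use $\mathcal K=\{w_0\}$. By (17),

$$\hat\theta^{(1)}-\theta_0=O_p(n^{-\gamma_0/2}\log n)=o_p(1/\log n).$$

In the second iteration, therefore, $w_n\to_pw_0$ and $1-\gamma=o_p(1/\log n)$. Since $\eta_n\ge1/n$,

$$\eta_n^\gamma\le\eta_nn^{1-\gamma}=\eta_n(1+o_p(1)).$$

Now (17) gives $e_n=o_p(n^{-1/2})$, and (12) proves the result for $j=2$. The same argument applies to each later iteration.

**Part (ii).** Suppose that $\tau-\theta_0=O_p(n^{-1/2})$. Since $N-n=o(n^{1/2})$, (6) gives $\sup_z|F_N(z)-z|=O_p(n^{-1/2})$. By (4), $\tilde a+1-\tilde b=O_p(n^{-1/2})$.

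By (8), the added points have $1-Z_\tau=n^{-1/4+o_p(1)}$ uniformly. So all of them are retained, with probability tending to one. They also satisfy

$$\Lambda(V)\sim\tfrac14\log n,\qquad M=O(\log n),\qquad s/\log n\to\tfrac14\kappa_+(x_0).$$

Using (10), we obtain

$$\sup_\Theta\left(\|\nabla R_n\|+\|\nabla^2R_n\|\right)=O(n^{-1/2}),\qquad n^{1/2}\nabla R_n(\theta_0)\to_p\tfrac14\kappa_+(x_0).$$

The new estimator $\hat\theta$ is consistent by Lemma 3, so $n^{1/2}\nabla R_n(\hat\theta)$ has the same limit. Then (12) gives the claim for this iteration. It also shows that $\hat\theta$ is root-$n$ consistent, and induction on $j$ completes the proof. ∎

## 11 Proof of Proposition 1

Let $q(x)$ denote a function of the form $Ce^{C\|x\|}$, with constants that may change but are uniform over $\Theta$. All moments of $q(X)$ are finite. Recall that $\Lambda\ge\log4$.

**Beta regression.** The shape parameters $\rho_-=\mu/\alpha$ and $\rho_+=(1-\mu)/\alpha$ lie in $[1/q(x),C]$, and

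$$\ell_\theta=(\rho_--1)\log y+(\rho_+-1)\log(1-y)-\log\mathrm B(\rho_-,\rho_+).$$

The first three derivatives of $\log\Gamma(t)$ are $O(t^{-3})$ on bounded subsets of $(0,\infty)$. Hence

$$M\le q(x)(1+|\log y|+|\log(1-y)|).$$

For $y\le1/2$, integrating the density gives $F_\theta(y|x)\le q(x)y^{\rho_-}$. It follows that $|\log y|\le q(x)\Lambda(Z_\theta)$, and this bound is trivial for $y>1/2$. The same bound holds for $|\log(1-y)|$. This proves the inequality in C.

As $y\to0$, we have $\log V\sim\rho_-\log y$ and $s=\nabla\rho_-\log y+O(1)$. This gives $\kappa_-$, and $\kappa_+$ follows by symmetry.

The functions $1$, $\log y$ and $\log(1-y)$ are linearly independent on every interval. If $\ell_\theta-\ell_{\theta_0}$ is constant on an interval, then $\theta$ and $\theta_0$ give the same shape parameters. So $\alpha=\alpha_0$ and $x^T(\beta-\beta_0)=0$.

If $c^Ts$ is constant on an interval, with $c=(c_\beta,c_\alpha)$, then $c^T\nabla\rho_\pm=0$. So $c_\alpha=0$ and $x^Tc_\beta=0$. Since $EXX^T$ is nonsingular, every window is identifying. Applied to $w_0$, this gives the remaining conditions in C.

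**NB regression.** Here

$$\ell_\theta=\sum_{j=0}^{y-1}\log(j+1/\alpha)-\log y!-\alpha^{-1}\log(1+\alpha\mu)-\rho y,$$

so $M\le q(x)(1+y)$. For a suitable $t=1/q(x)$ and all $\theta\in\Theta$,

$$E_\theta^xe^{tY}=\{1-\alpha\mu(e^t-1)\}^{-1/\alpha}\le2.$$

Thus $1-Z_\theta\le P_\theta^x(Y\ge y)\le2e^{-ty}$, and $y\le q(x)\Lambda(Z_\theta)$. This proves the inequality in C.

Next, we have

$$(y+1)\,\frac{f_\theta(y+1|x)}{f_\theta(y|x)}=(y+1/\alpha)e^{-\rho}.\tag{18}$$

For fixed $x$ and $y\to\infty$, it follows that $\log(1-V)\sim-\rho y$. Also $s=-y\nabla\rho+O(\log y)$, which gives $\kappa_+$. As $V\to0$, eventually $y=0$ and $s$ is constant, so $\kappa_-=0$.

Finally, suppose that, given $x$, three consecutive values of $y$ have positive probability in $S_w$. If $\ell_\theta-\ell_{\theta_0}$ is constant on them, then the affine functions (18) for $\theta$ and $\theta_0$ agree at two points. Hence $\alpha$ and $\rho$ agree, so $\alpha=\alpha_0$ and $x^T(\beta-\beta_0)=0$.

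If $c^Ts$ is constant on the three values, then the derivative of (18) in direction $c$ vanishes at two points, and hence identically. This gives $c_\alpha=0$ and $x^Tc_\beta=0$.

For the window $(\tau,\zeta_1,\zeta_2)$, every $y$ with $F_\tau^{-1}(\zeta_1|x)<y\le F_\tau^{-1}(\zeta_2|x)$ has positive probability in $S_w$. The rank condition in (ii) therefore makes this window identifying. For $w_0$, three such values exist for every $x$, which gives the remaining conditions in C. ∎
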